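# On the necessity of level-convexity for the semi-differential characterisation of absolute minimisers in $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katzourakis recently proposed the non-negativity of the semi-differential as the Euler–Lagrange condition for supremal functionals. He stated that it characterises absolute minimisers if the supremand is level-convex and non-degenerate. We examine how far these hypotheses can be relaxed for first order functionals of maps $u:\mathbb R^n\supseteq\Omega\to\mathbb R^N$. For coercive $H\in C^1$ and all $n,N$, we prove that the characterisation holds for every translate $H(Du+G(x))$, $G\in L^\infty$, *if and only if* $H$ is level-convex and non-degenerate. Translations cannot be omitted from this statement. For $N\ge n\ge2$ we exhibit coercive polynomials $H(Du)$ which are *not* level-convex, but for which the characterisation holds for all $W^{1,\infty}$ maps on all bounded open sets. We also show that, for general $x$-dependent supremands, the sufficiency theorem is false as originally stated, and we give a uniform hypothesis which restores it.

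## 1. Introduction

**The context.** Let $\Omega\subseteq\mathbb R^n$ be non-empty, bounded and open, and consider
$$E_\infty(u,\mathcal O):=\operatorname*{ess\,sup}_{\mathcal O}F(\cdot,Du),\qquad u\in W^{1,\infty}(\Omega;\mathbb R^N),\quad \mathcal O\subseteq\Omega\text{ open}.$$
The supremand $F(x,X)$ is measurable in $x$ and $C^1$ in $X$. For $X$ in bounded sets, both $F$ and $F_X$ are assumed bounded and uniformly continuous in $X$, uniformly in $x$. A map $u$ is an *absolute minimiser* if $E_\infty(u,\mathcal O)\le E_\infty(u+\phi,\mathcal O)$ for all open $\mathcal O\subseteq\Omega$ and all $\phi\in W_0^{1,\infty}(\mathcal O;\mathbb R^N)$.

Katzourakis [K] proved that $E_\infty(\cdot,\mathcal O)$ has one-sided directional derivatives everywhere, and computed them in terms of the sets
$$\mathcal O_\varepsilon(u):=\{x\in\mathcal O: F(x,Du(x))\ge E_\infty(u,\mathcal O)-\varepsilon\}.$$
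He deduced that absolute minimisers solve the following partial differential inequality (PDI).

**Definition 1** (The semi-differential PDI). A map $u\in W^{1,\infty}(\Omega;\mathbb R^N)$ *solves the PDI* if
$$\operatorname*{ess\,sup}_{\mathcal O_\varepsilon(u)}\ F_X(\cdot,Du):D\phi\ \ge0\tag{1.1}$$
for all $\varepsilon>0$ and all non-zero $\phi\in W^{1,\infty}_0(\Omega;\mathbb R^N)$, where $\mathcal O=\{\phi\ne0\}$.

The converse is asserted in [K, Theorem 7] when, for a.e. $x$, the function $F(x,\cdot)$ is *level-convex* (its sublevel sets are convex) and *non-degenerate* (its critical points are global minima).

**The question.** In vectorial problems, convexity is rarely the optimal hypothesis. For example, let $H$ be a smooth convex function plus a $2\times2$ minor. Then Lipschitz critical points of $\int H(Du+G(x))\,dx$ are minimisers for every bounded matrix field $G$, although $H$ need not be convex. We ask whether the PDI leaves similar room.

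**State-of-the-art.** Non-minimising solutions of Aronsson equations were found by Yu [Y] and by Katzourakis and Shaw [KS]. They concern level-convex supremands, and equations which do not imply the PDI.

Affine maps solve the PDI for every autonomous supremand $H(Du)$. Sufficiency of the PDI therefore requires affine maps to be minimisers, which is weak Morrey quasiconvexity [BJW]. For continuous $H$ this is level-convexity if $\min\{n,N\}=1$ (see [RZ]). In the other dimensions it holds for all polyconvex $H$, so it leaves the question open.

For polyconvex integrals, the minimality of critical points was studied by Taheri [T], who also gave a counterexample with discontinuous $x$-dependence. A classical supremal sufficiency theorem without level-convexity is that of Reich and Strebel [RS]. It concerns the non-coercive dilatation, within classes of planar quasiconformal homeomorphisms.

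**Necessity of level-convexity.** We call $H$ *coercive* if $H(X)\to\infty$ as $|X|\to\infty$. A function on $\Omega$ is *polyhedral* if it is constant on each piece of a finite partition of $\Omega$, up to a nullset, into intersections of $\Omega$ with convex polyhedra.

**Theorem 2** (The exact condition for translated supremands). *Let $n,N\ge1$ and let $H\in C^1(\mathbb R^{N\times n})$ be coercive. The following are equivalent.*

(i) *$H$ is level-convex and non-degenerate.*

(ii) *For every $G\in L^\infty(\Omega;\mathbb R^{N\times n})$, all solutions of the PDI for $F(x,X)=H(X+G(x))$ are absolute minimisers.*

*If* (i) *fails, there are a polyhedral $G$ and a cube $Q\Subset\Omega$ such that $u\equiv0$ solves the PDI but does not minimise $E_\infty(\cdot,Q)$ for its boundary values. Moreover, $\operatorname{div}(\mu H_X(G))=0$ in $\Omega$ for a polyhedral $\mu\ge0$ which is positive exactly where $H(G)$ is maximal.*

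The usual convexity notions of the vectorial theory are invariant under translations of $X$. Hence, for coercive supremands measurable in $x$, no weaker notion of this kind can replace level-convexity as the hypothesis on $F(x,\cdot)$. Even "convex plus a null Lagrangian" is not enough.

**Minimality without level-convexity.** The autonomous problem behaves differently. For $N\ge n\ge2$ and $X\in\mathbb R^{N\times n}$, let $\hat X$ be the matrix of the first $n$ rows of $X$. Similarly, $\hat u$ denotes the first $n$ components of $u$. Set
$$H_\kappa(X):=|X|^4+|X|^2+\kappa X_{11}X_{22}+\operatorname{tr}\hat X .$$

**Theorem 3** (Sufficiency beyond level-convexity). *Let $N\ge n\ge2$. There is $\beta=\beta(n,N)\in(0,1]$ with the following property. Let $H=H_2+f$, where $f\in C^2(\mathbb R^{N\times n})$, $f(0)=0$, $f_X(0)=0$, and the Hessian of $f$ has operator norm at most $\beta$ everywhere. Then, for $F(x,X)=H(X)$ and any bounded open $\Omega$, a map $u\in W^{1,\infty}(\Omega;\mathbb R^N)$ is an absolute minimiser if and only if it solves the PDI.*

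**Corollary 4.** *Let $N\ge n\ge2$ and $2<\kappa\le2+\beta$. Then $H_\kappa$ is not level-convex. The PDI characterises the absolute minimisers for $H_\kappa(Du)$, but fails to do so for $H_\kappa(Du+G(x))$ with some polyhedral $G$.*

Indeed, on the line $X_{11}=-X_{22}=t$, with all other entries zero, $H_\kappa$ equals $4t^4-(\kappa-2)t^2$. This has a strict local maximum at $t=0$, and the two theorems apply. By contrast, $H_\kappa-\frac\kappa2(X_{11}X_{22}-X_{12}X_{21})$ is strictly convex, so all the corresponding integral functionals are strictly convex on Dirichlet classes.

**The methods.** Theorem 2 is proved by building a lattice of cubes joined by bundles of thin strands, in the spirit of constructions for composite materials such as [MC]. The strands transmit stress, yet allow every cube to be deformed in the same non-convex direction.

For Theorem 3 we show that the PDI implies approximate stationarity under *inner* variations. We then shear the space of graphs, which uncovers a hidden convexity. The multipliers we use are approximate versions of those in [EY, KM]. For strongly convex supremands, Moser [M] proved an inner stationarity property of such multipliers. Here we compensate for the lack of convexity with a quantitative form of Allard's strong constancy lemma [A].

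**On the assumptions.** Example 11 shows that the sufficiency part of [K, Theorem 7] is false as stated when $F$ depends on $x$. We therefore do not use it, and prove a corrected first order version in Proposition 6. The necessity part is unaffected. Example 12 shows that coercivity cannot be dropped from Theorem 2. Example 13 shows that polyconvexity does not suffice in the autonomous case. We do not treat higher order functionals, continuous fields $G$, or the analogue of Theorem 3 for $2\le N<n$.

## 2. Preliminaries and approximate multipliers

**Generalities.** Matrices carry the Frobenius norm and inner product, and divergences are taken row-wise. We write $(w)_B$ for the mean of $w$ over a ball $B$, and $2B$ for the concentric ball of twice the radius.

We identify $W_0^{1,\infty}(\mathcal O;\mathbb R^N)$ with the Lipschitz maps on $\mathbb R^n$ which vanish outside $\mathcal O$. It contains every locally Lipschitz $\psi$ on $\mathcal O$ with bounded gradient and $|\psi|\le C\operatorname{dist}(\cdot,\partial\mathcal O)$.

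**Lemma 5.** *If $u$ solves the PDI, then (1.1) holds for every non-empty open $\mathcal O\subseteq\Omega$, every $\phi\in W_0^{1,\infty}(\mathcal O;\mathbb R^N)$ and every $\varepsilon>0$.*

**Proof of Lemma 5.** If $\mathcal O_\varepsilon(u)\cap\{\phi=0\}$ has positive measure, use that $D\phi=0$ a.e. on this set. Otherwise $\mathcal O'=\{\phi\neq0\}$ satisfies $E_\infty(u,\mathcal O')=E_\infty(u,\mathcal O)$, and $\mathcal O'_\varepsilon(u)=\mathcal O_\varepsilon(u)$ up to a nullset. ∎

**A uniform sufficient condition.** The next hypothesis is a uniform version of pseudoconvexity, in the sense of mathematical programming.

**Proposition 6.** *Suppose that for all $R,\eta>0$ there is $\delta>0$ such that, for a.e. $x$ and all $|X|,|Y|\le R$,*
$$F(x,Y)\le F(x,X)-\eta\quad\Longrightarrow\quad F_X(x,X):(Y-X)\le-\delta.\tag{2.1}$$
*Then every solution of the PDI is an absolute minimiser.*

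**Proof of Proposition 6.** If $E_\infty(u+\phi,\mathcal O)\le E_\infty(u,\mathcal O)-2\eta$, then (2.1) gives $F_X(\cdot,Du):D\phi\le-\delta$ a.e. on $\mathcal O_\eta(u)$. This contradicts Lemma 5. ∎

**Multipliers.** We will also need a dual form of the PDI.

**Lemma 7.** *Let $u$ solve the PDI, let $\mathcal O\subseteq\Omega$ be non-empty and open, and put $\nu=F_X(\cdot,Du)$. For every $\varepsilon>0$ there are a probability density $\mu$ vanishing outside $\mathcal O_\varepsilon(u)$ and a matrix field $\Theta$ with $\|\Theta\|_{L^1(\mathcal O)}\le\varepsilon$ such that*
$$\int_{\mathcal O}(\mu\nu+\Theta):D\psi=0\qquad\text{for all }\psi\in W_0^{1,\infty}(\mathcal O;\mathbb R^N).\tag{2.2}$$

**Proof of Lemma 7.** The space $\mathcal G$ of these gradients $D\psi$ is weakly* closed in $L^\infty(\mathcal O;\mathbb R^{N\times n})$, by the Krein–Šmulian and Arzelà–Ascoli theorems. Hence its pre-annihilator $\mathcal Z\subseteq L^1$ satisfies $\mathcal Z^\perp=\mathcal G$.

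Suppose that the convex set of all fields $\mu\nu$, with $\mu$ as in the statement, has positive distance from $\mathcal Z$. The Hahn–Banach theorem gives $D\psi\in\mathcal G$ with $\int\mu\,\nu:D\psi\le-1$ for all such $\mu$. Then $\nu:D\psi\le-1$ a.e. on $\mathcal O_\varepsilon(u)$, contrary to Lemma 5. So the distance is zero, as required. ∎

## 3. Necessity of level-convexity for translated supremands

**Proof of Theorem 2.** (i) ⇒ (ii): We recall the standard argument that (i) implies pseudoconvexity (cf. [CF, K]). Let $H(Y)<H(X)$. Then $H_X(X)\ne0$, and level-convexity gives $H_X(X):(Y'-X)\le0$ for all $Y'$ near $Y$. Hence $H_X(X):(Y-X)<0$. By compactness, $H(X+G(x))$ satisfies (2.1), and Proposition 6 applies.

Now suppose that (i) fails. We construct $G$, $\mu$ and $Q$ in $\mathbb R^n$. A dilation and a translation then place $Q$ compactly inside $\Omega$.

**Step 1: Choice of the matrices.** There are $A_0,B$ with $H(B)<H(A_0)$ and $H_X(A_0):(B-A_0)=0$. If $H$ is degenerate, take for $A_0$ a non-minimal critical point. If $H$ is not level-convex, take a segment whose maximum exceeds both endpoint values, a maximum point $A_0$, and an endpoint $B$.

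Let $A$ be the maximum point of $H$ on $[A_0,B]$ nearest to $B$. With $c=H(A)$, $\Sigma=H_X(A)$ and $W_0=B-A$, we have
$$\Sigma:W_0=0,\qquad H(A+tW_0)<c\quad\text{for }0<t\le1.\tag{3.1}$$
In particular $A\in\Gamma:=\partial\{H<c\}$. Fix a global minimum point $X_0$ of $H$, and $r_0>0$ such that $H(X)<c$ whenever $|X-X_0|\le r_0$.

Suppose first that $H_X(Z)=0$ for some $Z\in\Gamma$. Take cubes $Q'\Subset Q$, let $G=Z$ on $Q'$ and $G=X_0$ elsewhere, and let $\mu=\chi_{Q'}$. Then $H_X(G)\equiv0$, so $u\equiv0$ solves the PDI. There are arbitrarily small $W$ with $H(Z+W)<c$. If $\zeta\in C_c^\infty(Q)$ equals $1$ on $Q'$, then $\phi(x)=\zeta(x)Wx$ has $E_\infty(\phi,Q)<c=E_\infty(0,Q)$ for a small such $W$, and we are done.

We may thus assume $H_X\ne0$ on $\Gamma$. For each matrix $S\neq0$, let $Z(S)\in\Gamma$ maximise $X\mapsto S:X$ over the compact set $\overline{\{H<c\}}$. Then
$$H(Z(S))=c,\qquad H_X(Z(S))\text{ is a positive multiple of }S.\tag{3.2}$$

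Let $\ell=\operatorname{rank}\Sigma\ge1$. By (3.1), the quadratic form $e\mapsto\Sigma e\cdot W_0e$ has trace zero on $(\ker\Sigma)^\perp$. It therefore vanishes on some orthonormal basis $e_1,\dots,e_\ell$ of this space: choose a null unit vector, and repeat in its orthogonal complement. Complete this to an orthonormal basis of $\mathbb R^n$, in which we take coordinates.

The vectors $a_i=\Sigma e_i$, $i\le\ell$, are linearly independent, and
$$\Sigma=\sum_{i\le\ell}a_i\otimes e_i,\qquad a_i\cdot W_0e_i=0.$$
Choose vectors $a_1^*,\dots,a_\ell^*$ with $a_i\cdot a_k^*=\delta_{ik}$.

**Step 2: A divergence-free stress.** Let $h$ be the reciprocal of a positive integer and let $L\ge8$. Both are fixed later. Consider the cubes
$$C_j=Lj+[-1,1]^n,\qquad j\in\mathbb Z^\ell\times\{0\}^{n-\ell}.$$
For $i\le\ell$, an *$i$-row* is a set $C_j+\mathbb Re_i$. Distinct rows meet only in the cubes. Write the points of an $i$-row as $Lj+se_i+y$, with $y\in[-1,1]^{n-1}\subseteq e_i^\perp$. Outside the cubes, the row consists of *collars*, where $1<\operatorname{dist}(s,L\mathbb Z)<1+h$, and *shafts*, where $\operatorname{dist}(s,L\mathbb Z)\ge1+h$.

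Divide the cross-section $[-1,1]^{n-1}$ into cubical *cells* of side $2h$. The *core* of a cell is the concentric cube of side $h$. Divide each cell into $2^{n-1}$ cubes $D$ of side $h$. For each $D$ there is $z_D\in\{\pm\frac12\}^{n-1}$ such that $D-hz_D$ is the core. (If $n=1$, all these sets are a single point.)

Put $\theta(s)=\min\{h,(\operatorname{dist}(s,L\mathbb Z)-1)^+\}$, and define on the row
$$b(s,y)=\sum_D\chi_D\big(y+\theta(s)z_D\big)\,\big(e_i-\theta'(s)z_D\big).$$
Extended by zero, $b$ is divergence-free, since for compactly supported Lipschitz $\psi$
$$\int b\cdot D\psi=\sum_D\int_D\int_{\mathbb R}\frac{d}{ds}\,\psi\big(s,y-\theta(s)z_D\big)\,ds\,dy=0.$$
Up to nullsets, it has the following properties.

- In the cubes, $b=e_i$.
- In the collars, $b$ is zero or a sum of distinct vectors $e_i+z$ with $z\in\{\pm\frac12\}^{n-1}$. Its non-zero values lie in a finite set independent of $h$ and $L$, and satisfy $b\cdot e_i\ge1$ and $|b|\le\sqrt n\,b\cdot e_i$.
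- In the shafts, $b=2^{n-1}e_i$ if $y$ lies in a core, and $b=0$ otherwise.

Let $\sigma$ be the sum of the fields $a_i\otimes b$ over all rows. Then $\operatorname{div}\sigma=0$, and $\sigma=\Sigma$ in the cubes. Define
$$G=\begin{cases}A&\text{in the cubes},\\ Z(\sigma)&\text{outside the cubes, where }\sigma\ne0,\\ X_0&\text{where }\sigma=0.\end{cases}$$
By (3.2), $\sigma=\mu H_X(G)$, where $\mu>0$ on $U:=\{\sigma\ne0\}=\{H(G)=c\}$ and $\mu=0$ elsewhere. Both $G$ and $\mu$ are polyhedral on bounded sets.

The map $u\equiv0$ solves the PDI. Indeed, let $\psi$ be a non-zero test function and $\mathcal O=\{\psi\ne0\}$. If $\mathcal O\cap U$ is null, then $H_X(G)=0$ a.e. on $\mathcal O$. Otherwise $\mathcal O\cap U\subseteq\mathcal O_\varepsilon(0)$, and (1.1) follows from
$$\int_{\mathcal O\cap U}\mu\,H_X(G):D\psi=\int\sigma:D\psi=0.$$

**Step 3: The competitor on the cubes and collars.** We choose parameters in the order $K,W,h,m,L$. Take $K$ with $K|a_i|^2\ge3n|a_i|+1$ for all $i\le\ell$, and put $K_1=K\max_i|a_i|+3\sqrt n$.

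By (3.2) and differentiability, for all sufficiently small $W\neq0$ and each of the finitely many possible non-zero collar values of $\sigma$,
$$|Y|\le K_1|W|,\quad\sigma:Y\le-|W|\qquad\Longrightarrow\qquad H(Z(\sigma)+Y)<c.\tag{3.3}$$
Take $W=tW_0+t'\Sigma$, with first $t>0$ and then $t'>0$ small. By (3.1), we can arrange (3.3) together with
$$H(A+W)<c,\qquad2\sqrt nK_1|W|\le r_0,\qquad\gamma:=\min_{i\le\ell}a_i\cdot We_i>0.\tag{3.4}$$
Next, fix $h$ so that $2K|W|h|a_i|^2<\gamma$ for all $i\le\ell$.

For $m\in\mathbb N$, let $Q=\big(-(m+\frac12)L,(m+\frac12)L\big)^n$. On each cube $C_j\subseteq Q$ put
$$\phi(x)=p_j+W(x-Lj),\qquad p_j=\gamma\sum_{k\le\ell}j_ka_k^*.$$

Let $g$ be the continuous map of $[-1,1]^{n-1}$ which acts as follows in each coordinate. It collapses the middle half of each cell interval to its midpoint, fixes the endpoints, and is affine in between. Then $g$ is constant on each core, $\operatorname{Lip}g\le2$, and $|g(y)-y|\le\sqrt n\,h$.

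At a collar point $x=Lj\pm(1+t)e_i+y$, with $0\le t\le h$, put
$$\phi(x)=p_j+W\Big(\pm e_i+y+\frac th\big(g(y)-y\big)\Big)\mp K|W|\,t\,a_i.$$
This matches the previous definition at $t=0$. In the collar, $D\phi$ differs from $-K|W|a_i\otimes e_i$ by at most $3\sqrt n|W|$. Hence $|D\phi|\le K_1|W|$ and, wherever $\sigma\ne0$ in the collar,
$$\sigma:D\phi\le(b\cdot e_i)\,|W|\,\big(-K|a_i|^2+3n|a_i|\big)\le-|W|.\tag{3.5}$$

**Step 4: The competitor on the shafts.** At $t=h$, the values of $\phi$ are
$$P_j^\pm(y)=p_j+W(\pm e_i+g(y))\mp K|W|h\,a_i.$$
Set $\phi=0$ outside $Q$. On the part of each shaft inside $Q$, interpolate affinely in the direction $e_i$ between the values at its two ends. Let $\Delta(y)$ be the increment in this direction.

Between $C_j$ and $C_{j+e_i}$ we have $\Delta=\gamma a_i^*-2We_i+2K|W|ha_i$, so that
$$a_i\cdot\Delta\le-\gamma+2K|W|h|a_i|^2<0.$$
Between $C_j$ and $\partial Q$ we have $j_i=\pm m$ and $\Delta=\mp P_j^\pm(y)$. Thus $a_i\cdot\Delta\le-\gamma m+C$, with $C$ independent of $j,m,L$. Fix $m$ so that this is negative too.

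Where $\sigma\neq0$ in a shaft, $g$ is locally constant. There we have
$$G=Z(2^{n-1}a_i\otimes e_i),\qquad D\phi=\frac{\Delta\otimes e_i}{L'},$$
where $L'\ge L/4$ is the interpolation length. The vector $\Delta$ belongs to a finite set independent of $L$, and $a_i\cdot\Delta<0$. By (3.2), for large $L$ these finitely many values of $G+D\phi$ lie in $\{H<c\}$.

**Step 5: Extension.** The bound on $|\phi|$ is independent of $L$. Hence, for large $L$, $\phi$ is $K_1|W|$-Lipschitz on each row. We claim that, for large $L$, it is $2K_1|W|$-Lipschitz on the whole set where it has been defined. This is clear for pairs $x,x'$ with $|x-x'|\ge L/4$.

Suppose $|x-x'|<L/4$, with $x\in Q$ in an $i$-row. Let $z$ be obtained from $x$ by replacing $x_i$ with $x'_i$, so that $z$ is in the row of $x$. There are two cases.

- If $x'$ lies in a row, then $z$ lies in that row too, and $|x-z|+|z-x'|\le2|x-x'|$.
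- If $x'\notin Q$, then $|x_i'|\ge(m+\frac12)L$, because $|x_k|\le mL+1$ for $k\neq i$. So $\phi(z)=\phi(x')=0$.

This proves the claim. By Kirszbraun's theorem and (3.4), $\phi$ extends to a map in $W_0^{1,\infty}(Q;\mathbb R^N)$ with $|D\phi|\le r_0$.

On $Q\setminus U$ we now have $|G+D\phi-X_0|\le r_0$. Combining this with (3.3)–(3.5) and Step 4, we see that $G+D\phi$ takes its values, a.e. on $Q$, in a compact subset of $\{H<c\}$. Therefore $E_\infty(\phi,Q)<c=E_\infty(0,Q)$. ∎

## 4. A quantitative constancy lemma

The next estimate limits the concentration of a multiplier. The idea of combining positivity with singular integral estimates is from Allard [A] and De Philippis and Rindler [DR]. A quantitative refinement of the latter work appears in [BW]. We need a form which is quadratic in $P$ and linear in $\Theta$, so we give a proof.

**Lemma 8.** *Let $n\ge2$ and let $B\subseteq\mathbb R^n$ be a ball. Let $0\le\mu\in L^1(2B)$, and let $P\in L^\infty(2B;\mathbb R^{n\times n})$ and $\Theta\in L^1(2B;\mathbb R^{n\times n})$ satisfy $\operatorname{div}(\mu(I+P)+\Theta)=0$ in $2B$. Then, with $C=C(n)$,*
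$$\int_B\big(\mu-C(\mu)_{2B}\big)^+\le C\int_{2B}\big(\mu|P|^2+|\Theta|\big).$$

**Proof of Lemma 8.** Normalise so that $B=B_1$ and $\int_{B_2}\mu=1$, and let $\mathcal E$ be the integral on the right. By mollifying $\mu$, $\mu P$ and $\Theta$, we may assume that they are smooth near $\overline{B_{3/2}}$, with
$$\int_{B_{3/2}}\mu\le1,\qquad\int_{B_{3/2}}\big(\mu|P|^2+|\Theta|\big)\le\mathcal E.$$
The second bound survives mollification by the Cauchy–Schwarz inequality. Put $S=\mu P+\Theta$. Then $D\mu=-\operatorname{div}S$ and $\|S\|_{L^1(B_{3/2})}\le\sqrt{\mathcal E}+\mathcal E$.

Fix $1\le t_1<t_2\le3/2$, let $\delta=(t_2-t_1)/2$, and assume for now that $\mathcal E\le\delta^{2n+2}$. Let $\omega_\delta$ be a standard radial mollifier. On $B_{t_2-\delta}$ we have
$$|D(\mu*\omega_\delta)|\le C\delta^{-n-1}\|S\|_{L^1(B_{3/2})}\le C.$$
Hence $0\le\mu*\omega_\delta\le K$ there, for some $K=K(n)\ge1$. Set $\Psi(t)=\int_{B_t}(\mu-2K)^+$.

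Let $\Phi$ be the fundamental solution of the Laplacian, and put $k_\delta=D\Phi-D\Phi*\omega_\delta$. This field is supported in $\overline{B_\delta}$, and $\|k_\delta\|_{L^1}=C\delta$. For matrix fields $M$, define $TM=-\sum_i(k_\delta)_i*(\operatorname{div}M)_i$. Then
$$\mu=\mu*\omega_\delta+T(S\chi_{B_{t_2}})\qquad\text{on }B_{t_2-\delta}.$$
Uniformly in $\delta$, the Fourier multiplier of $T$ is bounded and the gradient of its kernel is at most $C|x|^{-n-1}$.

Choose $\zeta\in C_c^\infty(B_{t_2-\delta};[0,1])$ with $\zeta=1$ on $B_{t_1}$ and $|D\zeta|\le2/\delta$. Integration by parts gives
$$\Big|\int\zeta\,TM\Big|\le C\|M\|_{L^1}\qquad\text{for }M\in L^1\cap L^2.\tag{4.1}$$

Split $S\chi_{B_{t_2}}=S_1+S_2$, where $S_1=\mu P\chi_{B_{t_2}\cap\{\mu\le4K\}}$. Then
$$\|S_1\|_{L^2}^2\le4K\mathcal E,\qquad\|S_2\|_{L^1}\le\alpha:=\mathcal E+\sqrt{2\Psi(t_2)\mathcal E}.$$
The Calderón–Zygmund decomposition at height $1$ (see [S, Chapter II]) gives $S_2=S_g+S_b$ and a set $U$ such that
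$$\|S_g\|_{L^2}^2+\|S_b\|_{L^1}+|U|+\int_{\mathbb R^n\setminus U}|TS_b|\le C\alpha.$$
Thus $w=T(S_1+S_g)$ satisfies $\|w\|_{L^2}^2\le C\alpha$.

On $B_{t_1}\setminus U$ we use the bound $(\mu-2K)^+\le w^2+|TS_b|$. On $U$ we use $\mu\ge0$ and (4.1):
$$\int_{U\cap B_{t_1}}\mu\le\int_U\zeta\mu\le K|U|+|U|^{1/2}\|w\|_{L^2}+\Big|\int\zeta\,TS_b\Big|+\int_{\mathbb R^n\setminus U}|TS_b|\le C\alpha.$$
So $\Psi(t_1)\le C\alpha$, and Young's inequality yields
$$\Psi(t_1)\le\tfrac12\Psi(t_2)+C(t_2-t_1)^{-2n-2}\mathcal E.$$
This also holds when $\mathcal E>\delta^{2n+2}$, since $\Psi\le1$. Iterate it along the radii $\frac32-\frac12\vartheta^k$, $k\geq0$, where $\vartheta\in(0,1)$ and $2\vartheta^{2n+2}>1$. We obtain $\Psi(1)\le C\mathcal E$. ∎

## 5. Minimality without level-convexity for autonomous supremands

In this section $H=H_2+f$ is as in Theorem 3. Constants $C$ depend only on $n,N$, and not on $\beta\le1$, which will be decreased finitely many times. Fix $R=R(n,N)\ge1$ such that
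$$H(X)\le\max_{|Y|\le1}H(Y)\quad\Longrightarrow\quad|X|\le R.\tag{5.1}$$
Writing $W=Y-X$, set
$$q(W)=|W|^2+2W_{11}W_{22},\qquad\mathcal B(X,Y)=q(W)+\big(|Y|^2-|X|^2\big)^2+2|X|^2|W|^2.$$
Note that $q(W)$ is $(W_{11}+W_{22})^2$ plus the sum of the squares of the other entries.

**Lemma 9** (Algebraic estimates). *For all $X,Y$,*
$$H(Y)-H(X)-H_X(X):W\ge\mathcal B(X,Y)-\beta|W|^2.\tag{5.2}$$
*There is $\lambda=\lambda(n,N)\in(0,\frac1{8R}]$ such that, if $\beta\le\lambda/2$ and $|X|,|Y|\le R$, then*
$$|Y|^2|W|^2\le4\mathcal B(X,Y),\qquad|H_X(Y)-H_X(X)|^2\le C\mathcal B(X,Y)+C\beta^2|W|^2,\tag{5.3}$$
$$H_X(X):\big[W-\lambda W(I+\lambda\hat Y)^{-1}\hat W\big]\le H(Y)-H(X).\tag{5.4}$$

**Proof of Lemma 9.** For $f=0$, the left side of (5.2) equals $\mathcal B(X,Y)$. Taylor's formula for $f$ then gives (5.2).

The first bound in (5.3) follows from the last term of $\mathcal B$ if $|Y|\le2|X|$, and from the middle term otherwise. The second follows from $|q_X(W)|^2\le Cq(W)$ and the identity $|Y|^2Y-|X|^2X=(|Y|^2-|X|^2)Y+|X|^2W$.

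For (5.4), observe that $|H_X(X)-H_X(0)|\le C|X|$ and
$$H_X(0):(W\hat W)=\operatorname{tr}(\hat W^2)\ge|W|^2-2\sum_{\alpha\ne i}W_{\alpha i}^2\ge|W|^2-2q(W).$$
By (5.2), the right side of (5.4) minus the left side is therefore at least
$$(1-2\lambda)q(W)+\big(2|X|^2+\lambda-\beta-C\lambda|X|-C\lambda^2\big)|W|^2.$$
Since $C\lambda|X|\le2|X|^2+C^2\lambda^2$, this is non-negative for small $\lambda$ and $\beta\le\lambda/2$. ∎

Inequality (5.4) expresses the hidden convexity. To exploit it we need to test the PDI with $Du\,\xi$, which in general is not even continuous. The next result overcomes this difficulty.

**Proposition 10** (Inner stationarity). *Let $\beta$ be sufficiently small, depending on $n,N$. Let $u$ solve the PDI, with $|Du|\le R$ a.e. on a non-empty open set $\mathcal O\subseteq\Omega$. For $0<\tau\le\frac12$, let $\nu,\mu,\Theta$ be given by Lemma 7 with $\varepsilon=\tau^2$. Then*
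$$\Big|\int_{\mathcal O}\mu\,\nu:(Du\,D\xi)\Big|\le C\tau\operatorname{Lip}\xi\qquad\text{for all }\xi\in W_0^{1,\infty}(\mathcal O;\mathbb R^n).$$

**Proof of Proposition 10.** Let $c=E_\infty(u,\mathcal O)$, $r(x)=\tau\operatorname{dist}(x,\partial\mathcal O)$ and $B^x=B_{r(x)}(x)$. For $x\in\mathcal O$, define
$$Y(x)=(Du)_{B^x},\qquad s(x)=\big(|Du-Y(x)|^2\big)_{B^x}^{1/2},\qquad d(x)=c-H(Y(x)).$$

**Step 1: The deficit $d$ controls the oscillation $s$.** If $w\in W^{1,2}(B;\mathbb R^N)$ and $(Dw)_B=0$ on a ball $B$, then
$$\int_B|Dw|^2\le C\int_Bq(Dw).\tag{5.5}$$
By scaling we may take the unit ball. Nečas' inequality [N] states that $\|p\|_{L^2(B)}\le C\|Dp\|_{H^{-1}(B)}$ for $p\in L^2(B)$ of mean zero. Apply it to $p=\partial_1w_1$, using
$$\partial_1p=\partial_1(\partial_1w_1+\partial_2w_2)-\partial_2(\partial_1w_2),\qquad\partial_kp=\partial_1(\partial_kw_1)\quad(k\ge2).$$
This gives $\int_B p^2\le C\int_B q(Dw)$, and (5.5) follows.

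Now average (5.2), with base point $Y(x)$, over $B^x$. Since $H(Du)\le c$, (5.5) gives for small $\beta$
$$d(x)\ge\big(q(Du-Y(x))\big)_{B^x}-\beta s(x)^2\ge s(x)^2/C.\tag{5.6}$$

**Step 2: Testing with a local average.** Put
$$I_1=\int_{\mathcal O}\mu\,\big(d+\mathcal B(Du,Y)\big),\qquad I_2=\int_{\mathcal O}\mu\,|Du-Y|^2.$$
Let $\bar u(x)=(u)_{B^x}$. Then $|\bar u-u|\le Rr$, and a.e.
$$D\bar u(x)-Y(x)=\Big(\frac1{|B_1|}\int_{B_1}\big(Du(x+r(x)z)-Y(x)\big)z\,dz\Big)\otimes Dr(x).$$
Hence $|D\bar u-Y|\le\tau s$, and $u-\bar u$ is admissible in (2.2). On $\{\mu>0\}$, (5.2) gives
$$\nu:(Du-Y)\ge d-\tau^2+\mathcal B(Du,Y)-\beta|Du-Y|^2.$$
By (2.2), (5.6) and $\int\mu=1$, we obtain
$$I_1\le\beta I_2+C\tau\sqrt{I_1}+C\tau^2.\tag{5.7}$$

**Step 3: Absorbing the non-convex term.** We claim that
$$I_2\le C\big(I_1+\beta^2I_2+\tau^2\big).\tag{5.8}$$
Since $r$ is $\frac12$-Lipschitz, Vitali's lemma gives a countable cover of $\mathcal O$ by balls $B_{r(x_l)/8}(x_l)$ whose doubles have overlap at most $C$. Let $B$ be one of them and put $X_B=(Du)_B$. For $x\in2B$, the ball $B^x$ contains $B$ and has comparable radius. So
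$$\big(|Du-X_B|^2\big)_B+|X_B-Y(x)|^2\le Cs(x)^2\qquad\text{for }x\in2B.\tag{5.9}$$
Fix $\delta_0=\delta_0(n,N)>0$ such that $|H_X(X)-H_X(0)|\le\frac12$ for $|X|\le\delta_0$.

*Case 1: $|X_B|\ge\delta_0$.* By (5.9), $\delta_0^2\le2|Y|^2+Cs^2$ on $B$. Multiplying by $|Du-Y|^2$ and using (5.3), we get
$$|Du-Y|^2\le C\big(\mathcal B(Du,Y)+s^2\big)\qquad\text{a.e. on }B.$$

*Case 2: $|X_B|<\delta_0$.* Put $\nu_B=H_X(X_B)$. Then $|\hat\nu_B-I|\le\frac12$. The first $n$ rows of (2.2) give
$$\operatorname{div}\Big(\mu\big(I+\hat\nu_B^{-1}(\hat\nu-\hat\nu_B)\big)+\hat\nu_B^{-1}\hat\Theta\Big)=0\qquad\text{in }2B.$$
By Lemma 8 and the bound $|Du-X_B|\le2R$,
$$\int_B\mu|Du-X_B|^2\le C(\mu)_{2B}\int_B|Du-X_B|^2+C\int_{2B}\big(\mu|\nu-\nu_B|^2+|\Theta|\big).$$
By (5.9), the first term on the right is at most $C\int_{2B}\mu s^2$. Also by (5.9), on $2B$ we have $|\nu-\nu_B|\le|\nu-H_X(Y)|+Cs$ and $|Du-Y|\le|Du-X_B|+Cs$.

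In both cases, (5.3) now yields
$$\int_B\mu|Du-Y|^2\le C\int_{2B}\Big(\mu\big(s^2+\mathcal B(Du,Y)+\beta^2|Du-Y|^2\big)+|\Theta|\Big).$$
Summing over the cover and using (5.6) proves (5.8). For small $\beta$, (5.7) and (5.8) imply
$$I_1+I_2\le C\tau^2.\tag{5.10}$$

**Step 4: A regularised inner variation.** Let $V(x,t)=(Du*\omega_t)(x)$, where $\omega_t$ is a standard mollifier supported in $B_t$. Below, $V$ and its partial derivatives are evaluated at $(x,r(x))$. The differentiated kernels have integral zero, so we may subtract $Y(x)$ from $Du$ in the corresponding integrals. This gives
$$|V-Y|+r|D_xV|+r|\partial_tV|\le Cs.$$

On $B^x$, the function $H_X(Y(x)):(Du-Y(x))$ has mean zero. By (5.2), it is at most $d(x)+|Du-Y(x)|^2$. The mean of its absolute value is therefore at most $2(d+s^2)\le Cd$. Hence $r|H_X(Y):\partial_{x_i}V|\le Cd$, and so
$$r\,|\nu:\partial_{x_i}V|\le C\big(d+s|Du-Y|\big).\tag{5.11}$$

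Assume $\operatorname{Lip}\xi\le1$, so that $|\xi|\le r/\tau$, and put $\psi(x)=V(x,r(x))\xi(x)$. Since $V(\cdot,t)$ is a gradient,
$$D\psi=V\,D\xi+\sum_i\xi_i\,\partial_{x_i}V+(\partial_tV\,\xi)\otimes Dr.$$
Thus $|D\psi|\le C/\tau$, and $\psi$ is admissible in (2.2). It follows that $|\int\mu\,\nu:D\psi|\le C\tau$. Moreover, by (5.11),
$$|\nu:(D\psi-Du\,D\xi)|\le C\big(s+|Du-Y|\big)+\frac C\tau\big(d+s|Du-Y|\big).$$
By (5.6) and (5.10), the integral of the right side against $\mu$ is at most $C\tau$. ∎

**Proof of Theorem 3.** Absolute minimisers solve the PDI by [K]. Conversely, let $u$ solve the PDI. Suppose that for some open $\mathcal O$, some $v\in u+W_0^{1,\infty}(\mathcal O;\mathbb R^N)$ and some $\eta>0$,
$$E_\infty(v,\mathcal O)\le c-2\eta,\qquad c:=E_\infty(u,\mathcal O).$$

If $c>\max_{|Y|\le1}H(Y)$, then $|Du|\ge1$ on $\mathcal O_\varepsilon(u)$ for small $\varepsilon\le\eta$. There (5.2) gives $H_X(Du):(Dv-Du)\le-\eta$, contradicting Lemma 5. By (5.1), we may therefore assume $|Du|,|Dv|\le R$ a.e. on $\mathcal O$.

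Let $\rho=\operatorname{dist}(\cdot,\partial\mathcal O)$, so that $|u-v|\le2R\rho$ on $\mathcal O$. For $x\in\mathcal O$, consider the map $z\mapsto x+\lambda(\hat u(x)-\hat v(z))$. Since $\lambda R\le\frac18$, it is a contraction of the closed ball of centre $x$ and radius $\rho(x)/2$ into itself. Its fixed point $y(x)$ satisfies
$$y(x)+\lambda\hat v(y(x))=x+\lambda\hat u(x).$$
Both $\mathrm{id}+\lambda\hat u$ and $\mathrm{id}+\lambda\hat v$ are bi-Lipschitz on each ball $B_{\rho(x)}(x)$, and this ball contains $y(x')$ for $x'$ near $x$. Hence $y:\mathcal O\to\mathcal O$ is locally bi-Lipschitz. In particular, preimages of nullsets are null, and the chain rule applies a.e.

Write $X=Du(x)$, $Y=Dv(y(x))$ and $W=Y-X$. Then, for a.e. $x$,
$$H(Y)\le c-2\eta,\qquad Dy=(I+\lambda\hat Y)^{-1}(I+\lambda\hat X)=I-\lambda(I+\lambda\hat Y)^{-1}\hat W.$$
The maps $\psi=v\circ y-u$ and $\xi=\mathrm{id}-y$ have bounded gradients and are bounded by $C\rho$. So they are admissible test functions, and
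$$D\psi+Du\,D\xi=W\,Dy=W-\lambda W(I+\lambda\hat Y)^{-1}\hat W.$$

Let $\mu$ be as in Proposition 10, with $\tau^2\le\eta$. On $\{\mu>0\}$ we have $H(X)\ge c-\eta$, so (5.4) gives
$$\int_{\mathcal O}\mu\,\nu:D\psi+\int_{\mathcal O}\mu\,\nu:(Du\,D\xi)\le-\eta.$$
The maps $\psi$ and $\xi$ do not depend on $\tau$. The first integral is $O(\tau^2)$ by (2.2), and the second is $O(\tau)$ by Proposition 10. Letting $\tau\to0$ gives a contradiction. ∎

## 6. Examples on the role of the assumptions

**Example 11** (Non-degeneracy for a.e. $x$ is not enough). Let $n=N=1$, $\Omega=(-1,1)$ and
$$F(x,p)=(p^2-1)^3+x^2(p^2-1).$$
Each $F(x,\cdot)$ is increasing in $|p|$, and for $x\ne0$ its only critical point is the minimum $p=0$. Thus all hypotheses of [K, Theorem 7] hold.

For $u(x)=|x|$ we have $F(x,u')=0$ and $F_p(x,u')=2x|x|$. If the PDI failed for some $\phi$, there would be $\delta>0$ with $x|x|\phi'\le-\delta$ a.e. on a component $(a,b)$ of $\{\phi\ne0\}$. Boundedness of $\phi'$ forces $0\notin[a,b]$. Then $\phi$ is strictly monotone on $[a,b]$, although $\phi(a)=\phi(b)=0$. So $u$ solves the PDI.

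However, $v\equiv1$ has the same boundary values, and $E_\infty(v,\Omega)=-1<0=E_\infty(u,\Omega)$.

The difficulty lies in Step 2, Case 2 of the proof in [K]. There $\varepsilon\to0$ with $\delta\in(0,\delta_0)$ fixed, but $\delta_0$ depends on $\varepsilon$. Condition (2.1) supplies the missing uniformity.

**Example 12** (Coercivity is needed in Theorem 2). Let $n\ge2$, $N=n+2$ and
$$H(X)=\operatorname{tr}\hat X+X_{n+1,1}X_{n+2,2}-X_{n+1,2}X_{n+2,1}.$$
This function is not level-convex, but it satisfies statement (ii) of Theorem 2. To see this, let $u$ solve the PDI and put $\nu=H_X(Du+G)$, so that $\hat\nu=I$.

Apply Lemma 7 on a ball $B\subseteq\Omega$, rescaled to be the unit ball, to get $\mu_\varepsilon$ and $\Theta_\varepsilon$. Since $D\mu_\varepsilon=-\operatorname{div}\hat\Theta_\varepsilon$, along a sequence $\varepsilon\to0$ the densities $\mu_\varepsilon$ converge in distributions to a constant $\theta$. Testing with $((1-|x|^2)x,0,0)$ gives $\int\mu_\varepsilon|x|^2\to n/(n+2)$. So the mass does not all escape to $\partial B$, and $\theta>0$.

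By Lemma 8 with $P=0$, the convergence is weak in $L^1(\frac12B)$. Hence $H(Du+G)=E_\infty(u,B)$ a.e. on $\frac12B$, and $\operatorname{div}\nu=0$ there. As $B$ was arbitrary, $H(Du+G)$ is locally constant and $\operatorname{div}\nu=0$ in $\Omega$.

Now let $\phi\in W^{1,\infty}_0(\mathcal O;\mathbb R^N)$. The difference $H(Du+G+D\phi)-H(Du+G)$ equals $\nu:D\phi$ plus a minor of $D\phi$. Its integral over each component of $\mathcal O$ therefore vanishes, and $u$ is an absolute minimiser.

**Example 13** (Autonomous polyconvexity is not enough). Let $n=2$, $N=3$ and $\Omega=\{1<|x|<2\}$. Two sufficiently close coaxial circles of equal radius span two catenoids of different areas. Parametrise each over $\overline\Omega$, equivariantly under rotations and with constant area element $J$, where $J(X)=|Xe_1\times Xe_2|$. We obtain smooth maps $u,v$ with the same boundary values and $J(Du)>J(Dv)$.

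Take $R$ larger than both gradient bounds, and set
$$H(X)=J(X)^2+\big((|X|^2-R^2)^+\big)^3.$$
This function is $C^2$, coercive and polyconvex. It is non-degenerate because $H_X(X):X>0$ whenever $H(X)>0$. Since $H(Du)$ is constant and the catenoid is a minimal surface, $\operatorname{div}H_X(Du)=0$. Hence $u$ solves the PDI, while $E_\infty(v,\Omega)<E_\infty(u,\Omega)$.
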